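\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newcommand{\T}{\intercal}
\newcommand{\FSP}{\mathrm{FSP}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{\bf False selection rates of arbitrary selectors:\\
large selected models in sparse linear and logistic regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Variables are often selected by procedures too complicated or too unstable to
analyze. We show that the proportion of false selections that such a procedure
makes on the observed data can be estimated by rerunning it on data that contain
a few hidden pseudo-variables. We treat logistic regression with bounded
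coefficient norm, and linear regression with an unknown symmetric, smooth,
light-tailed error law. The covariates are sub-Gaussian, with unknown law and
unknown well-conditioned covariance, and $p\ge n$ may grow as any fixed power of
$n$. A known number $s$ between $n^{c}$ and $n^{1-c}$ bounds both the number of
important variables and the number of variables reported. The procedure may
report polynomially many models and is otherwise arbitrary. Simultaneously for
all reported models of size at least $s^{1-c'}$, where $c'>0$ is small, the
estimate is asymptotically conservative. It is consistent if the nonzero
coefficients exceed a multiple of $(\log\log p)^2/\sqrt{n\log p}$, which is less
than their standard errors. These results follow from a theorem for independent
observations that needs only a rough pilot fit and nearly unbiased statistics.
Some restriction on model size is necessary: we give examples with models of size
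of order $s^{2/3}$ in which no estimator is consistent.
\end{abstract}

\section{Introduction}

A penalized regression path offers an analyst many models, and a natural way to
choose among them is to ask what fraction of each is spurious. Building on the
variable addition method of Wu, Boos and Stefanski (2007), Hu, Laber and
Stefanski (2018) estimated this fraction with pseudo-variables. Their method
allows $p\gg n$ and uses no model for the covariates. Their theory concerns the
Lasso with Gaussian errors, and assumes that a preliminary screen recovers the
important variables exactly. They examined logistic and Cox regression by
simulation, and closed by asking for a theory for black-box procedures.

The closest later work is that of Luo, Fithian and Lei (2024). Their estimator
applies to any selector and is conservative in expectation in finite samples. In
regression it is developed for the Gaussian linear model with $p<n$ and for a
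known covariate law, and its variance is bounded for the Lasso with a
block-orthogonal design. Knockoff and dummy methods calibrate a selection rule
built from the augmented design (Barber and Cand\`es, 2015; Cand\`es et al.,
2018; Mehler, Koka and Muma, 2026). Closed testing bounds the number of false
selections in every set at once, but the bounds need not be close to the truth
(Goeman and Solari, 2011). Precise asymptotics are available for Lasso statistics
with independent Gaussian covariates (see Hidmi and Weinstein, 2026).

We derive an estimator of the \emph{realized} false selection proportion of an
arbitrary selector that needs none of $p<n$, Gaussian responses, a known
covariate law or exact screening. The selector is run on all of the original
data, and it may change its output completely when one response is altered.

There are three obstacles. First, approximate normality of coefficient estimates
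says nothing about a selector that reads the raw data. Second, a fitted
high-dimensional model is typically almost singular to the true one, so the
selector can behave quite differently on bootstrap samples. Third, when $p\gg n$
we cannot perturb enough randomly chosen variables without destroying the signal.
The variables to perturb must then be chosen from the data, which threatens to
bias the result.

Our estimator has three steps: (i) a randomized screen, which we prove can be
ignored afterwards; (ii) a short chain of data sets, in which a small part of the
evidence for a few screened variables is replaced by noise; and (iii) a learning
rule that is run backwards along the chain. The discarded evidence tells us how
many selections are false in each rerun. The learning rule can be surprised only
a limited number of times, and because the chain is nearly stationary it is
unlikely to be surprised when it reaches the observed data.

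Several tools are borrowed. Splitting a statistic by added noise is data fission
(Leiner et al., 2025), and hidden test items are used in privacy auditing
(Steinke, Nasr and Jagielski, 2023). Polynomial estimators of nonsmooth
functionals appear in Cai and Low (2011) and Wu and Yang (2019). Step (iii)
combines the perceptron argument (Novikoff, 1962) with a random horizon (Helmbold
and Warmuth, 1995), and resembles multiaccuracy boosting (H\'ebert-Johnson et
al., 2018). The analysis of step (i) uses the recurrence argument of Kac (1947)
and the entropy argument of Impagliazzo, Moore and Russell (2014).

Section 2 describes the estimator and states the general theorem. Section 3
applies it to linear and logistic regression and gives lower bounds. Section 4
lists what remains open, and Section 5 contains the proofs.

\section{Methods}

\subsection{Setup and notation}

Let $O=(O_1,\ldots,O_n)$ be independent observations with unknown laws $P_i$, and
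let $P$ be their product. In applications these laws are conditional on the
design and on a pilot fit. We are given pilot laws $Q_i$ and, for each variable
$j\le p$, a statistic
\[
T_j(O)=b_j+\sum_{i}\psi_{ij}(O_i),\qquad \int\psi_{ij}\,dQ_i=0 .
\]
Write $\vartheta_j=E_PT_j$, $\Gamma_{jl}=\sum_i\int\psi_{ij}\psi_{il}\,dQ_i$ and
$L=\log p$. Limits are taken as $p\to\infty$. Fix constants $c_0\in(0,1)$ and
$C_0$. For a known integer $s\le p$ and a known number $\cE\ge1$ we assume the
following.
\begin{itemize}
\item[(C1)] $1/2\le dQ_i/dP_i\le2$, and
$\sum_i\int(dQ_i/dP_i-1)^2dP_i\le\cE\le s^2p^{-c_0}$.
\item[(C2)] $|\psi_{ij}|\le\kappa:=p^{-c_0}\cE^{-1/2}$ and $\Gamma_{jj}\le1$. The
operator norm of $\Gamma_{AA}$ is at most $p^{c_0/100}$ whenever $|A|\le s$.
\item[(C3)] The vector $\mu$ of standardized effects has support $A_0$ with
$|A_0|\le s$, and $|\vartheta_j-\mu_j|\le1/L$ for all but $sp^{-c_0}$ indices.
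\end{itemize}
The pilot may thus be very far from the truth in total variation. In sparse
regression $\cE$ will be $s$ times a power of $L$.

A \emph{selector} is any measurable, possibly randomized, map from data to a list
of at most $p^{C_0}$ models $S\subseteq\{1,\ldots,p\}$ whose union has at most
$s$ elements. It is fixed before the data are drawn, and each run uses fresh
internal randomness. An example is a Lasso path on a grid of tuning parameters,
stopped before more than $s$ variables have entered. For nonempty $S$ define
\[
\FSP_\delta(S)=\frac{|\{j\in S:|\mu_j|\le\delta\}|}{|S|}.
\]
Then $\FSP_0(S)$ is the false selection proportion. Its expectation is the false
selection rate (FSR).

\subsection{Estimating the false selection rate}

We use the following constants, which have not been optimized:
\begin{gather*}
\tau=L^{-2},\qquad \varepsilon=L^{-1/4},\qquad
t_1=p^{-c_0/4}\cE^{-1/2},\qquad t_2=p^{-c_0/2}\cE^{-1/2},\\
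r=\lfloor p^{c_0/2500}\rfloor,\qquad \pi_0=r^{17}/s,\qquad
\pi_1=r^{-31/2},\qquad B=r^5 .
\end{gather*}
Let $\rho$ be the density on $[t_1,3t_1]$ proportional to
$\exp(-2L|t-2t_1|/t_1)$.

The Markov kernel $K^t_{j,a}$ replaces each $O_i$, independently with probability
$1-e^{-t}$, by a draw from $(1+a\psi_{ij}/t)Q_i$. We write $K^t$ when $a=0$. A
\emph{probe} for variable $j$ is a draw
\[
z\sim N\{\tau T_j(O),\,1-\tau^2\Gamma_{jj}\}.
\]
It holds a small part of the evidence about that variable. To \emph{replace} the
probe $z$ by $z'$ is to apply $K^{t_2}_{j,\tau(z'-z)}$ to the data and take $z'$
as the new probe. (If $|z|$ or $|z'|$ exceeds $L$, the data are left unchanged.)
A \emph{pseudo-variable} is a standard normal draw conditioned to lie in
$[-L,L]$. It imitates the probe of an unimportant variable.

Discarded probes are scored as follows. Let $d$ be the least odd integer above
$L/(\log L)^{3/2}$, and define the polynomial
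\[
G(x)=1-\frac{\sin^2(d\arcsin x)}{d^2x^2}=\sum_iG_ix^i .
\]
With $\mathrm{He}_i$ the probabilists' Hermite polynomials, put
\[
\omega(z)=1\{|z|\le L\}\sum_iG_i\,(20\tau\sqrt L)^{-i}\,\mathrm{He}_i(z).
\]

Whenever the selector is run, we \emph{reduce} each listed model by removing the
variables with $|T_j|>8\sqrt L$ on the data of that run. The estimator is
constructed as follows.

\begin{itemize}
\item[] Step 1 (Screening): Examine each $j$ with $|T_j(O)|\le16\sqrt L$
independently with probability $\pi_0$. Draw a probe $z_j$, and reject $j$ if
$|z_j|>L$. Otherwise, on a separate copy of $(O,z_j)$, perform $r^2$ successive
rounds. A round applies $K^t$ with a fresh $t\sim\rho$, replaces the probe by a
pseudo-variable, and runs the selector. Admit $j$ if it belongs to a reduced
model in some round; failing that, admit it with probability $p^{-2}$. Let $J$ be
the admitted set.

\item[] Step 2 (Pseudo-variable generation): Start from the original data and the
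original probes $z_J$. Draw $H$ uniformly from $\{0,\ldots,B-1\}$. In sweep
$b=1,\ldots,H$, visit the elements of $J$ in order, and replace each probe by a
pseudo-variable with probability $\pi_1$. Let $J_b$ be the set of replaced
indices and $\zeta_{bj}$ the discarded probes. After the sweep run the selector,
and give each reduced model $S$ the label
\[
\ell_b(S)=\pi_1^{-1}\sum_{j\in S\cap J_b}\omega(\zeta_{bj}).
\]

\item[] Step 3 (Error rate estimation): Start from $w=0\in\mathbb R^J$. Write
$w(S)=\sum_{j\in S\cap J}w_j$ and $n(S)=\max(|S\cap J|,r^{16})$. For
$b=H,H-1,\ldots,1$, take the first reduced model $S$ of run $b$, if any, with
$|\ell_b(S)-w(S)|>2\varepsilon n(S)$, and add
$\varepsilon\,\mathrm{sign}\{\ell_b(S)-w(S)\}$ to $w_j$ for every $j\in S\cap J$.
For a model $S$ selected on the original data, with reduced version $S^-$, set
\[
\widehat p(S)=\frac{|S^-|-w(S^-)/\pi_0}{|S|},
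\]
truncated to $[0,1]$.
\end{itemize}

The first result explains why the labels can be trusted. Call a quantity
\emph{negligible} if it is $O(p^{-A})$ for every $A$, and put
$\eta=p^{-c_0/10}$. For two measures, write $\alpha\approx\beta$ if each is at
most $1+O(\eta)$ times the other, plus a measure of negligible mass.

\begin{lemma}\label{lem:probe}
Assume (C1), (C2) and $|\vartheta_j|\le20\sqrt L$. Let $\nu_j$ be the joint law
of the data $O$ and a probe $z$ for $j$, and let $\theta_j=\tau\vartheta_j$. If
$z$ is replaced by an independent $z'\sim N(\theta_j,1)$, giving data $O'$, then
\[
\mathrm{law}(O',z',z)\approx\nu_j\otimes N(\theta_j,1).
\]
If instead $K^t$, $t\in[t_1,3t_1]$, is applied to the data and the probe is kept,
the resulting law is $\approx\nu_j$.
\end{lemma}

The discarded probe is therefore nearly Gaussian and nearly independent of
\emph{all} of the new data, even if these are binary. The main work is to show
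that this remains true conditionally on the screened set $J$
(Lemma~\ref{lem:ignore}). This leads to our general result.

\begin{theorem}\label{thm:main}
Assume (C1)--(C3), and let $\delta=(\log L)^2/\sqrt L$. There is a sequence
$\epsilon_p\to0$, depending only on $c_0$ and $C_0$, such that for every
selector, with probability at least $1-\epsilon_p$,
\begin{equation}\label{eq:main}
\FSP_0(S)-\epsilon_p\le\widehat p(S)\le\FSP_\delta(S)+\epsilon_p
\end{equation}
simultaneously for all models $S$ selected on the original data that have
$|S|\ge s/r$.
\end{theorem}

\begin{corollary}\label{cor:control}
Assume (C1)--(C3). Let an analyst choose, in any way, a listed model with
$|S|\ge s/r$ and $\widehat p(S)\le\alpha$, or else choose nothing. The resulting
FSR is at most $\alpha+2\epsilon_p$. If $|\mu_j|>\delta$ for all $j\in A_0$, then
$\widehat p(S)-\FSP_0(S)\to0$ in probability, uniformly over listed models with
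$|S|\ge s/r$.
\end{corollary}

\subsection{Computation of pseudo-variables}

The procedure reruns the selector at most $pr^2+B$ times. In both examples below
each $O_i$ is binary. A draw from $K^t_{j,a}$ then flips the signs of a small
fraction of the residuals, or changes a small fraction of the class labels. The
design matrix is never altered. Once the statistics $T_j$ are specified, the
remaining work is polynomial in $n$ and $p$.

\section{Illustrative examples}

\subsection{Linear and logistic regression}

Let $(X_i,Y_i)$, $i\le n$, be independent and identically distributed, with
coefficient vector $\beta\in\mathbb R^p$. Suppose that $X_i$ has mean zero and
covariance $\Sigma\succeq C_0^{-1}I$, and that $u^\T X_i$ has sub-Gaussian norm at
most $C_0$ for every unit vector $u$. We consider two response models.
\begin{itemize}
\item[(a)] $Y_i=X_i^\T\beta+e_i$. Given $X_i$, the error has a symmetric density
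$f$, which may depend on $X_i$, with $|(\log f)'(x)|\le C_0(1+|x|)$ and
$\int e^{|x|/C_0}f(x)\,dx\le2$.
\item[(b)] $Y_i\in\{0,1\}$ has log odds $X_i^\T\beta$, and $\|\beta\|_2\le C_0$.
\end{itemize}

\begin{theorem}\label{thm:reg}
In either model, suppose that $\|\beta\|_0\le s$, $n^{c_1}\le s\le n^{1-c_1}$ and
$n\le p\le n^{C_0}$, where $c_1>0$ is fixed. There are constants $c,C>0$ and an
estimator $\widehat p$ that uses only the data, $s$, $c_1$, $C_0$ and
polynomially many reruns of the selector, with the following property. Uniformly
over these distributions and over all selectors, with probability tending to one,
\[
\frac{|\{j\in S:\beta_j=0\}|}{|S|}-o(1)\le\widehat p(S)\le
\frac{|\{j\in S:|\beta_j|\le\delta_n\}|}{|S|}+o(1),
\qquad \delta_n=\frac{C(\log\log p)^2}{\sqrt{n\log p}},
\]
for all selected models with $|S|\ge s^{1-c}$.
\end{theorem}

The law of the covariates, their covariance and the error law are all unknown.
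No sparsity of $\Sigma^{-1}$ is assumed, and $s$ may exceed $\sqrt n$. Exact
screening requires coefficients of order $\sqrt{(\log p)/n}$, which exceeds
$\delta_n$ by almost a factor $\log p$. Apart from the iterated logarithm,
$\delta_n$ corresponds to the limit of $1/\sqrt{\log p}$ standard errors that
arises in counting nonzero Gaussian means, where there is no selection at all
(Carpentier and Verzelen, 2019).

\subsection{Two limits}

The next result shows that both a lower bound on model size and access to the
selector are needed, even for strong signals and independent covariates.

\begin{theorem}\label{thm:lower}
Let $X_i\sim N(0,I_p)$ and $e_i\sim N(0,1-\|\beta\|_2^2)$ in model (a). Consider
vectors $\beta$ with at most $s$ nonzero entries, all equal to $a/\sqrt n$, where
$a\ge1$, $p\ge200se^{2a^2}$ and $s^2a^4=o(n)$. There is an absolute constant
$c>0$ such that the following hold for large $n$.
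\begin{enumerate}
\item[(i)] If $ak^{3/2}\le s$, there is a deterministic selector that returns
either nothing or one model of size $k$, with this property. For every estimator,
even one that knows the selector completely, there is a $\beta$ under which, with
probability at least $c$, a model is returned and its false selection proportion
is missed by at least $1/4$.
\item[(ii)] For every estimator that sees only the data and the selected model,
there are a $\beta$ and a selector returning one model of size $s$ for which the
error is at least $1/4$ with probability at least $c$.
\end{enumerate}
\end{theorem}

\section{Conclusion}

Under the conditions of Theorem~\ref{thm:reg}, pseudo-variables reveal the false
selection proportion of every sufficiently large model reported by a black-box
procedure. The guarantee is simultaneous, so it survives an interactive choice
along a solution path.

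The results are asymptotic, and our constants are far too conservative for
practical use. We have not determined the critical model size, which for the
examples of Theorem~\ref{thm:lower} lies between about $s^{2/3}$ and $s^{1-c}$.
We have not verified (C1)--(C3) for the Cox model. Finally,
Theorem~\ref{thm:reg} uses a debiasing matrix computed from the design alone. It
is explicit when $\Sigma$ is known. Otherwise it solves a convex feasibility
problem with exponentially many constraints, and we do not claim that it can be
found in polynomial time.

\section*{References}
{\small
\begin{description}\setlength{\itemsep}{0pt}
\item Barber, R. F. and Cand\`es, E. J. (2015). Controlling the false discovery
rate via knockoffs. \emph{Ann. Statist.} 43.
\item Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite
polynomials and optimal estimation of a nonsmooth functional.
\emph{Ann. Statist.} 39.
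\item Cand\`es, E., Fan, Y., Janson, L. and Lv, J. (2018). Panning for gold:
model-X knockoffs for high dimensional controlled variable selection.
\emph{J. R. Stat. Soc. B} 80.
\item Carpentier, A. and Verzelen, N. (2019). Adaptive estimation of the sparsity
in the Gaussian vector model. \emph{Ann. Statist.} 47.
\item Goeman, J. J. and Solari, A. (2011). Multiple testing for exploratory
research. \emph{Statist. Sci.} 26.
\item H\'ebert-Johnson, \'U., Kim, M. P., Reingold, O. and Rothblum, G. N.
(2018). Multicalibration: calibration for the (computationally-identifiable)
masses. \emph{ICML}.
\item Helmbold, D. P. and Warmuth, M. K. (1995). On weak learning.
\emph{J. Comput. System Sci.} 50.
\item Hidmi, L. and Weinstein, A. (2026). Empirical Bayes variable selection with
Lasso statistics in the AMP framework. arXiv:2602.08486.
\item Hu, W., Laber, E. and Stefanski, L. (2018). Variable selection using
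pseudo-variables. arXiv:1804.01201.
\item Impagliazzo, R., Moore, C. and Russell, A. (2014). An entropic proof of
Chang's inequality. \emph{SIAM J. Discrete Math.} 28.
\item Javanmard, A. and Montanari, A. (2014). Confidence intervals and hypothesis
testing for high-dimensional regression. \emph{J. Mach. Learn. Res.} 15.
\item Kac, M. (1947). On the notion of recurrence in discrete stochastic
processes. \emph{Bull. Amer. Math. Soc.} 53.
\item Leiner, J., Duan, B., Wasserman, L. and Ramdas, A. (2025). Data fission:
splitting a single data point. \emph{J. Amer. Statist. Assoc.} 120.
\item Luo, Y., Fithian, W. and Lei, L. (2024). Estimating the false discovery
rate of variable selection. arXiv:2408.07231.
\item Mehler, H., Koka, T. and Muma, M. (2026). FDR-controlled variable selection
for generalized linear models and Cox regression with virtual dummies.
arXiv:2609.29335.
\item Negahban, S. N., Ravikumar, P., Wainwright, M. J. and Yu, B. (2012). A
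unified framework for high-dimensional analysis of $M$-estimators with
decomposable regularizers. \emph{Statist. Sci.} 27.
\item Novikoff, A. B. J. (1962). On convergence proofs on perceptrons.
\emph{Proc. Symp. Math. Theory of Automata}.
\item Steinke, T., Nasr, M. and Jagielski, M. (2023). Privacy auditing with one
(1) training run. \emph{NeurIPS}.
\item Wu, Y., Boos, D. D. and Stefanski, L. A. (2007). Controlling variable
selection by the addition of pseudovariables. \emph{J. Amer. Statist. Assoc.} 102.
\item Wu, Y. and Yang, P. (2019). Chebyshev polynomials, moment matching, and
optimal estimation of the unseen. \emph{Ann. Statist.} 47.
\end{description}}

\section{Proof and Technical Details}

Throughout, $p$ is large, all bounds are uniform under the stated conditions, and
$\phi$ is the standard normal density. The choice of constants gives
\begin{equation}\label{eq:scales}
\max\{t_1\sqrt\cE,\ t_2/t_1,\ \kappa/t_2,\ 1/(st_1)\}\le p^{-c_0/4},\qquad
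s\ge p^{c_0/2},\qquad r^{250}\eta\le1 .
\end{equation}
Since $\sum_iE_P\psi_{ij}^2\le2$, Bernstein's inequality shows that
\begin{equation}\label{eq:tail}
P(|T_j-\vartheta_j|>4\sqrt L)\le p^{-3},\qquad
P(|T_j-\vartheta_j|>L/2)\text{ is negligible}.
\end{equation}
Let $\cJ=\{j:|\vartheta_j|\le20\sqrt L\}$. Let $g_j(O,z)$ be the density of the
probe given the data. If $|T_j(O)|\le L$ and $|z|\le L$, then
$g_j(O,z)/\phi(z)\in[1/3,3]$.

We realize $K^t_{j,a}$ by a process $(O^u)_{0\le u\le1}$ with $O^0=O$, in which
observation $i$ is redrawn at rate $t$ from $(1+a\psi_{ij}/t)Q_i$. For a function
$F$ of the data, let $\Delta_iF(o)$ be the change in $F$ when observation $i$ is
set to $o$. The generator of the process is $t\cL+a\cD_j$, where
\[
\cL F=\sum_i\int\Delta_iF\,dQ_i,\qquad
\cD_jF=\sum_i\int\psi_{ij}\,\Delta_iF\,dQ_i .
\]

\subsection{Proof of Lemma \ref{lem:probe}}

Let $t\in[t_2,3t_1]$, $|a|\le2/L$ and $O\sim P$. Put $t_u=1-e^{-tu}$,
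$a_u=at_u/t$ and $R_i=dQ_i/dP_i$. We first establish two facts, which are also
used later.

\emph{Outside an event of negligible probability,}
\begin{equation}\label{eq:shift}
T_l(O^1)-T_l(O)=a\Gamma_{jl}+O(\eta)\quad\text{for all }l .
\end{equation}
Indeed, the left side is a sum of independent terms bounded by $2\kappa$. Its
variance is $O(t)$ and its mean is
$a(1-e^{-t})\Gamma_{jl}/t-(1-e^{-t})(\vartheta_l-b_l)$. Also
$|\vartheta_l-b_l|=|\sum_iE_P\psi_{il}(1-R_i)|\le\sqrt{2\cE}$. Now apply
Bernstein's inequality and \eqref{eq:scales}.

\emph{For each $u$, the density $D_u$ of $O^u$ with respect to $P$ satisfies}
\begin{equation}\label{eq:density}
\log D_u=au(T_j-\vartheta_j)-a^2u^2\Gamma_{jj}/2+O(\eta),\qquad D_u\le3,
\end{equation}
\emph{outside a set that is negligible under both laws.} To see this, write
$D_u=\prod_i(1+x_i)$ with $x_i=t_u(R_i-1)+a_u\psi_{ij}R_i$. Under $P$ the $x_i$
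are independent, centered and bounded by $2t$. The differences
$x_i-a_u(\psi_{ij}-E_P\psi_{ij})$ are centered and $O(t)$, with total variance
$O(t^2\cE)$. Moreover $|\sum_iE_P\psi_{ij}^2-\Gamma_{jj}|\le\kappa\sqrt{2\cE}$,
so $\sum_iE_Px_i^2=a_u^2\Gamma_{jj}+O(t\sqrt\cE)$. By Bernstein's inequality,
outside a $P$-negligible set,
\[
\sum_ix_i=a_u(T_j-\vartheta_j)+O(L^2t\sqrt\cE),\qquad
\sum_ix_i^2=a_u^2\Gamma_{jj}+O(L^2t\sqrt\cE).
\]
Expanding the logarithm and using $a_u=au\{1+O(t)\}$ and \eqref{eq:tail} gives
\eqref{eq:density}. Since $E_PD_u^2=\prod_i(1+E_Px_i^2)=O(1)$, the exceptional set
is negligible under the law of $O^u$ as well.

Now fix $z,z'\in[-L,L]$, and put $y=z'-z$, $a=\tau y$ and
$\sigma^2=1-\tau^2\Gamma_{jj}$. Write $x=z'-\tau T_j(O^1)$. Outside the
exceptional events, \eqref{eq:shift} gives
$z-\tau T_j(O)=x-\sigma^2y+O(\tau\eta)$, and $|x|\le2L$. Hence
\[
\log g_j(O,z)=\log g_j(O^1,z')+xy-\sigma^2y^2/2+O(\eta).
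\]
By \eqref{eq:density},
$\log D_1(O^1)=y(z'-x-\theta_j)-(1-\sigma^2)y^2/2+O(\eta)$. The two correction
terms add up to
\[
y(z'-\theta_j)-y^2/2=\log\{\phi(z-\theta_j)/\phi(z'-\theta_j)\}.
\]
So for every function $f$ with values in $[0,1]$, the quantities
\[
\phi(z'-\theta_j)\,E\{g_j(O,z)f(O^1)\}\quad\text{and}\quad
\phi(z-\theta_j)\,E\{g_j(O,z')f(O)\}
\]
agree up to a factor $1+O(\eta)$ and a negligible term; the exceptional events
contribute negligibly because the integrands are bounded. Integrate over $z$ and
$z'$, noting that values outside $[-L,L]$ have negligible probability. This proves
the first claim. For the second, take $a=0$: then
$g_j(O,z)=g_j(O^1,z)\{1+O(\eta)\}$ and $D_1=1+O(\eta)$ outside the exceptional
events. \qed

\subsection{Size and coverage of the screen}

Let $q_j(O,z)\in[p^{-2},1]$ be the probability that an examined variable with
probe $z\in[-L,L]$ is admitted. Integrals over probes are henceforth over
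$[-L,L]$. Put $\bar q_j(O)=\int g_j(O,z)q_j(O,z)\,dz$. Let $U$ be the union of the
reduced models selected on the original data.

\begin{lemma}\label{lem:cover}
For $j\in\cJ$,
\[
E\bar q_j\le2r^2P(j\in U)+2p^{-2},\qquad
E[1\{j\in U\}(1-\bar q_j)]\le3r^{-2}.
\]
\end{lemma}

\begin{proof}
Let $\lambda(z)=1\{|z|\le L\}\phi(z)/\phi(z-\theta_j)$, which is $1+o(1)$ on
$[-L,L]$. Multiply the first relation of Lemma~\ref{lem:probe} by $\lambda(z')$
or by $\lambda(z)\lambda(z')$, and the second by $1$ or by $\lambda(z)$. It follows
that one round of Step 1 maps both $\nu_j$ and $\lambda\nu_j$ to measures
$\approx\lambda\nu_j$. As $r^2\eta\to0$, the law of the data and probe after each
of the first $2r^2$ rounds lies between $\nu_j/2$ and $2\nu_j$, up to negligible
mass. A union bound over rounds gives the first inequality.

For the second, run $2r^2$ rounds. For $b\le r^2$ consider the event that $j$ is
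selected in round $b$ and in none of the next $r^2$ rounds. These $r^2$ events are
disjoint. By the Markov property each has probability at least
$\frac12E[1\{j\in U\}(1-\bar q_j)]$, less a negligible term.
\end{proof}

From now on we let Step 1 consider all $j\in\cJ$, in place of those with
$|T_j(O)|\le16\sqrt L$. This changes $J$ with probability $o(1)$. Indeed, by
\eqref{eq:tail} the two rules differ, with probability tending to one, only on
indices with $12\sqrt L<|\vartheta_j|\le20\sqrt L$. For these
$P(j\in U)\le p^{-3}$, so by Lemma~\ref{lem:cover} the probability that any of
them is admitted tends to zero. Lemma~\ref{lem:cover} also gives
\begin{equation}\label{eq:size}
\sum_{j\in\cJ}E\bar q_j\le3r^2s,\qquad P(|J|>N)\le3/r,\quad\text{where }N=r^{20}.
\end{equation}

\subsection{Smoothness of the admission probabilities}

We use an elementary fact twice. If every $s$ of the numbers $y_j$ have sum of
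squares at most $s\gamma^2$, and $0\le\alpha_j\le1$, then
\begin{equation}\label{eq:top}
\sum_j\alpha_j|y_j|\le\gamma\Big(s+\sum_j\alpha_j\Big).
\end{equation}
This holds because the $s$ largest $|y_j|$ sum to at most $s\gamma$, and each of
the others is at most $\gamma$.

\begin{lemma}\label{lem:smooth}
Let $q=q_l(\cdot,z)$ with $l\in\cJ$ and $|z|\le L$. At every data set, and for all
weights $\alpha_j\in[0,1]$,
\begin{gather}
|\cL q|+\sum_i\int\frac{(\Delta_iq)^2}{q+|\Delta_iq|}\,dQ_i\le\frac{CLq}{t_1},
\label{eq:s1}\\
\sum_j\alpha_j|\cD_jq|\le\eta q\Big(s+\sum_j\alpha_j\Big),\label{eq:s2}\\
|\partial_zq+\tau\cD_lq|\le\tau\eta q .\label{eq:s3}
\end{gather}
\end{lemma}

\begin{proof}
The first round begins with $K^t$. Hence $q=\int\rho(t)K^tf\,dt$ for a function
$f$ with values in $[p^{-2},1]$. Fix $t$ and $O$, and put $F=K^tf(O)$. This is the
mean of $f$ under the product of the measures
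$m_i=e^{-t}\delta_{O_i}+(1-e^{-t})Q_i$. Let $F_i(o)$ be the mean with coordinate
$i$ fixed at $o$.

The law with density $f/F$ has relative entropy at most $2L$ with respect to this
product, and its marginal densities are $F_i/F$. Let $\varrho(x)=x^2/(1+|x|)$.
Superadditivity of relative entropy and
$(1+x)\log(1+x)-x\ge\varrho(x)/2$ give
$\sum_i\int\varrho(F_i/F-1)\,dm_i\le4L$. We have
$\Delta_iF(o)=e^{-t}\{F_i(o)-F_i(O_i)\}$,
$m_i\ge(t_1/2)(\delta_{O_i}+Q_i)$ and
$\varrho(x+y)\le2\varrho(x)+2\varrho(y)$. Therefore
\begin{equation}\label{eq:level}
\sum_i\int\varrho(\Delta_iF/F)\,dQ_i\le CL/t_1 .
\end{equation}
As $\varrho$ is convex, so is $(F,\Delta)\mapsto F\varrho(\Delta/F)$. Averaging
over $t$ thus bounds the second term of \eqref{eq:s1}. For the first, write
$\cL q=\int\rho(t)\,\partial_tK^tf\,dt$ and integrate by parts. We have
$|\rho'|\le2L\rho/t_1$, and the boundary values of $\rho$ are
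$O(Lp^{-2}/t_1)=O(Lq/t_1)$.

Next split $\Delta_iF/F$ according to whether its absolute value is at most one.
By \eqref{eq:level}, the first part has squared norm at most $CL/t_1$ in
$\bigoplus_iL^2(Q_i)$, and the second has total $L^1$ norm at most $CL/t_1$. Thus
\[
\cD_jF/F=y_j+O(\kappa L/t_1),\qquad
\sum_{j\in A}y_j^2\le C\|\Gamma_{AA}\|L/t_1\quad\text{for every }A .
\]
Now (C2), \eqref{eq:scales} and \eqref{eq:top} give \eqref{eq:s2} for $F$, and
averaging gives it for $q$. Taking $A=\{l\}$ shows that
$|\cD_lF|\le CF\sqrt{L/t_1}$.

Finally, condition on $t$ and on the first pseudo-variable $z'$. After the first
round, coordinate $i$ has law
\[
e^{-t_2}m_i+(1-e^{-t_2})\{1+\tau(z'-z)\psi_{il}/t_2\}Q_i ,
\]
and $O$ and $z$ play no further role. Differentiation in $z$ perturbs this law by
$-\tau t_2^{-1}(1-e^{-t_2})\psi_{il}Q_i$. The operator $\cD_l$ perturbs it by
$e^{-t-t_2}\psi_{il}Q_i$. The two are proportional, with a ratio that depends on
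neither $i$ nor $z'$, so $\partial_zF=-\tau\{1+O(t_1)\}\cD_lF$. Hence
$|\partial_zF+\tau\cD_lF|\le C\tau F\sqrt{Lt_1}$, which gives \eqref{eq:s3}.
\end{proof}

To pass from derivatives to finite changes we use
\[
h(x;x_0)=\frac{(x-x_0)^2}{x+x_0}=x-3x_0+\frac{4x_0^2}{x+x_0},\qquad x,x_0>0 .
\]
It satisfies $h\ge x-3x_0$ and $|h'|\le3$. For $x+\Delta>0$,
\[
h(x+\Delta)-h(x)-h'(x)\Delta=\frac{4x_0^2\Delta^2}{(x+x_0)^2(x+x_0+\Delta)}
\le\frac{12\Delta^2}{x+|\Delta|},
\]
as one checks separately for $\Delta\ge-x/2$ and $\Delta<-x/2$. During the
replacement of probe $j$, the jump rates are at most $2t_2Q_i$ and $|a|\le2/L$. By
\eqref{eq:s1}, for $q=q_l(\cdot,y)$ and any $x_0$,
\begin{equation}\label{eq:gen}
(t_2\cL+a\cD_j)\,h(q;x_0)\le\eta q+|\cD_jq| .
\end{equation}

When $l=j$ we can let the probe move with the data. Put
$x_u=q_j\{O^u,z+u(z'-z)\}$. The term $a\cD_jq$ is then replaced by
$(z'-z)(\partial_zq+\tau\cD_jq)$, which is at most $\eta q$ in absolute value by
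\eqref{eq:s3}. So, conditionally on $O,z,z'$,
\[
\frac{d}{du}Eh(x_u;x_0)\le C\eta Ex_u\le C\eta\{Eh(x_u;x_0)+3x_0\}.
\]
Gronwall's inequality gives $Eh(x_1;x_0)\le C\eta x_0$. By Cauchy--Schwarz,
\begin{equation}\label{eq:own}
E\big\{|q_j(O^1,z')-q_j(O,z)|\;\big|\;O,z,z'\big\}\le C\sqrt\eta\,q_j(O,z).
\end{equation}

\subsection{The screen can be ignored}

Let $\Pi_J$ be the conditional law of the \emph{state} $(O,z_J)$ given $J$. For
$j\in J$, draw a state from $\Pi_J$ and replace probe $j$ by an independent
$N(\theta_j,1)$ variable. Let $\xi_j(J)$ be the total variation distance between
$\Pi_J\otimes N(\theta_j,1)$ and the joint law of the new state and the discarded
probe.

\begin{lemma}\label{lem:ignore}
$E\big[1\{|J|\le N\}\sum_{j\in J}\xi_j(J)\big]\le CN^2\sqrt\eta$.
\end{lemma}

\begin{proof}
Given $O$, the outcomes of Step 1 are independent across variables, and $l$ is
admitted with probe $y$ with sub-probability density $\pi_0g_l(O,y)q_l(O,y)$. Let
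$\Lambda^j_O$ be the law of the outcomes for $l\ne j$. Up to negligible mass, we
must compare the following measures on $(O',z',z)$ and these outcomes:
\begin{align*}
\alpha_j&=\pi_0\int_OP(dO)\,g_j(O,z)\,q_j(O,z)\,\phi(z'-\theta_j)\,
K^{t_2}_{j,\tau(z'-z)}(O,dO')\,\Lambda^j_O\,dz\,dz',\\
\beta_j&=\pi_0\,P(dO')\,g_j(O',z')\,q_j(O',z')\,\phi(z-\theta_j)\,
\Lambda^j_{O'}\,dz\,dz'.
\end{align*}
The two laws being compared give the same mass to each value of $J$. It therefore
suffices to bound the total mass of $\sum_j(\alpha_j-\beta_j)^+$ on
$\{|J|\le N\}$.

Put $V(O)=\sum_{l\in\cJ}\int\phi(y)q_l(O,y)\,dy$ and $V_*=6N/\pi_0=6r^3s$. Call
$O$ \emph{good} if $V(O)\le V_*$ and $|T_l(O)|\le L$ for all $l\in\cJ$. The second
requirement fails with negligible probability. If only the first fails, then
$E(|J|\mid O)\ge2N$, and $P(|J|\le N\mid O)\le e^{-N/4}$. So we may restrict
$\alpha_j$ to good $O$.

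We now make three changes to $\alpha_j$. First replace $\Lambda^j_O$ by
$\Lambda^j_{O'}$. Next replace $q_j(O,z)$ by $q_j(O',z')$, at a total cost of
$CN\sqrt\eta$ by \eqref{eq:own} and \eqref{eq:size}. Then drop the restriction to
good $O$. By Lemma~\ref{lem:probe} the result is at most $\{1+O(\eta)\}\beta_j$
plus negligible mass, and the masses of the $\beta_j$ sum to at most $N$. It
remains to bound the cost of the first change, which is
\[
\pi_0\sum_j\mathbb E_j\TV(\Lambda^j_O,\Lambda^j_{O^1}).
\]
Here $\mathbb E_j$ denotes integration over good $O$, over $z,z'$ and over the
path $(O^u)$, with weight $g_j(O,z)q_j(O,z)\phi(z'-\theta_j)$. By \eqref{eq:size},
$\sum_j\mathbb E_j1\le V_*$.

Outside a negligible event, \eqref{eq:shift} gives
$|g_l(O^1,y)/g_l(O,y)-1|\le|\Gamma_{jl}|+\eta$ for all $l\in\cJ$ and $|y|\le L$.
Hence $\TV(\Lambda^j_O,\Lambda^j_{O^1})$ is at most
\begin{equation}\label{eq:two}
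\pi_0\sum_l\bar q_l(O)(|\Gamma_{jl}|+\eta)+
\min\Big\{1,\ C\pi_0\sum_l\int\phi(y)\,|q_l(O^1,y)-q_l(O,y)|\,dy\Big\}.
\end{equation}
Any $s$ entries of a row of $\Gamma$ have sum of squares at most $p^{c_0/100}$,
and $\sum_l\bar q_l(O)\le3V_*$. By \eqref{eq:top} the first term in \eqref{eq:two}
is at most $C\eta N$. It contributes at most $C\eta N^2$ to the cost.

For the second term define
\[
\Psi_u=\sum_l\int\phi(y)\,h\{q_l(O^u,y);q_l(O,y)\}\,dy .
\]
Stop at the first time that $V(O^u)>4V_*$, or at time one, and let $\Psi$ be the
stopped value. If the level $4V_*$ is exceeded, then $\Psi\ge V_*$. If it is not,
Cauchy--Schwarz bounds the sum in the second term of \eqref{eq:two} by
$\sqrt{5V_*\Psi}$. In both cases that term is at most $C\pi_0\sqrt{V_*\Psi}$.
Dynkin's formula and \eqref{eq:gen} give
\[
\sum_j\mathbb E_j\Psi\le4\eta V_*^2+\int_0^1\sum_j\mathbb E_jH_j(O^u)\,du,
\qquad
H_j=1\{V\le4V_*\}\sum_l\int\phi(y)\,|\cD_jq_l(\cdot,y)|\,dy .
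\]
Fix $u$. For good $O$ we have $g_jq_j\le3\phi(z)$. By \eqref{eq:density}, the
measure induced on $O^u$ by $\mathbb E_j$ therefore has a density $\upsilon_j\le9$
with respect to $P$, apart from a part of negligible mass. That part can be
discarded, since $H_j$ is bounded by a power of $p$. We can now apply
\eqref{eq:s2} at each data set, with weights $\upsilon_j/9$:
\[
E_P\sum_j\upsilon_jH_j\le C\eta V_*\Big(s+\sum_jE_P\upsilon_j\Big)\le C\eta V_*^2 .
\]
Thus $\sum_j\mathbb E_j\Psi\le C\eta V_*^2$. By Cauchy--Schwarz, the second term
in \eqref{eq:two} contributes at most
$C\pi_0^2\sqrt{V_*}\,(V_*\cdot\eta V_*^2)^{1/2}=CN^2\sqrt\eta$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

For $j\in\cJ$ put $v_j=G\{\vartheta_j/(20\sqrt L)\}$. Since
$\sin(d\alpha)/(d\sin\alpha)$ is the average of $\cos(2l\alpha)$ over
$|l|\le(d-1)/2$, we have on $[-1,1]$
\begin{equation}\label{eq:G}
0\le G(x)\le\min(1,3d^2x^2),\qquad 1-G(x)\le(dx)^{-2}.
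\end{equation}
Up to sign, $\sin(d\arcsin x)$ is a Chebyshev polynomial, so
$\sum_i|G_i|\le9^d$. Also $|\mathrm{He}_i(z)|\le(|z|+\sqrt i)^i$. Hence
$\|\omega\|_\infty\le L^{Cd}=p^{o(1)}$, and the second moment of the untruncated
polynomial obeys a bound of the same form. If $z\sim N(\theta,1)$ then
$E\,\mathrm{He}_i(z)=\theta^i$. So, up to a negligible error, $E\omega(z)$ equals
$v_j$ when $\theta=\theta_j$ and zero when $\theta=0$.

By \eqref{eq:size}, Lemma~\ref{lem:ignore} and $N^2\eta^{1/4}\to0$, with
probability tending to one we have $|J|\le N$ and
$\xi:=\sum_{j\in J}\xi_j(J)\le\eta^{1/4}$. Until the last part of the proof we
condition on such a $J$.

\emph{The chain of states.} Let $\gamma=N(\theta_J,I)$. Replacing all probes in
turn by $N(\theta_j,1)$ draws moves the law of the state by at most $\xi$, and
gives the probes law $\gamma$. So $z_J$ has law within $\xi$ of $\gamma$. Let
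$M(z)$ be a version of the conditional law of $O$ given $z_J=z$. At a cost of
$\xi$, we may start from $\bar\Pi=\gamma\otimes M$ in place of $\Pi_J$. At a
negligible cost, we may take the pseudo-variables to be standard normal.

If $z'$ differs from $z$ only in coordinate $j$, put
\[
d_j(z,z')=\TV\big\{M(z)K^{t_2}_{j,\tau(z_j'-z_j)},\,M(z')\big\}.
\]
The definition of $\xi_j$ and the triangle inequality show that $Ed_j\le3\xi$ when
$z\sim\gamma$ and $z_j'\sim N(\theta_j,1)$.

Run Step 2 for $B$ sweeps, and denote the states by $(O^{(b)},z^{(b)})$. The
probes evolve without reference to the data. At any moment they are independent,
with laws $(1-u_j)N(\theta_j,1)+u_jN(0,1)$, where $u_j\le B\pi_1$. Their
$\chi^2$ divergence from $\gamma$ is at most
$\exp(NB^2\pi_1^2)-1=e^{1/r}-1$. By Cauchy--Schwarz, $Ed_j\le C\sqrt\xi$ at each of
the at most $BN$ opportunities for replacement.

Markov kernels contract total variation. Hence, given the whole history of the
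probes, the law of $O^{(b)}$ differs from $M(z^{(b)})$ by at most the sum of the
$d_j$ incurred. The expected difference is at most
\begin{equation}\label{eq:ideal}
CBN\sqrt\xi=o(1/B),
\end{equation}
because $B^2N\eta^{1/8}=r^{30}\eta^{1/8}\to0$. In particular, every state
$(O^{(b)},z^{(b)})$ has law within $o(1)$ of $\bar\Pi$.

\emph{The labels.} Fix $b$. By \eqref{eq:ideal} we may suppose that, given
$z^{(b)}$, the list from run $b$ is independent of $J_b$ and of the discarded
probes. Condition on $z^{(b)}\in[-L,L]^J$ and on this list. The terms of
$\ell_b(S)$ are independent across $j$. Since $|\theta_j|\le20L^{-3/2}$, Bayes'
rule gives $P(j\in J_b\mid z^{(b)})=\pi_1\{1+O(L^{-1/2})\}$. Given $j\in J_b$, the
discarded probe has one of the mixture laws above. So $\ell_b(S)$ has mean
$v(S)+O\{L^{-1/2}n(S)\}$, where $v(S)=\sum_{j\in S\cap J}v_j$. By Bernstein's
inequality,
\begin{equation}\label{eq:label}
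|\ell_b(S)-v(S)|\le\varepsilon n(S)
\end{equation}
except with probability
$2\exp(-c\varepsilon^2\pi_1r^{16}/\|\omega\|_\infty^2)$, which is negligible. A
union bound and \eqref{eq:ideal} show that, with probability tending to one,
\eqref{eq:label} holds for all reduced models in all $B$ runs.

\emph{The learning rule.} Apply Step 3 for $b=B,\ldots,1$. Say that a
\emph{mistake} occurs at $b$ if, just before run $b$ is processed, one of its
reduced models has $|w(S)-v(S)|>3\varepsilon n(S)$. Under \eqref{eq:label} every
mistake causes an update, and every update decreases $\|w-v_J\|_2^2$ by at least
\[
2\varepsilon^2n(S)-\varepsilon^2|S\cap J|\ge\varepsilon^2r^{16}.
\]
Initially $\|w-v_J\|_2^2\le N$. So the expected fraction of times $b\le B$ with a
mistake is at most $N/(\varepsilon^2r^{16}B)+o(1)=o(1)$.

Let $m_k(x)$ be the probability of a mistake at time zero when the initial state
is $x$ and $H=k$. By the Markov property, the probability of a mistake at $b$ in
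the chain of length $B$ is $Em_{B-b}(O^{(b)},z^{(b)})$. This is within $o(1)$ of
$\int m_{B-b}\,d\bar\Pi$. Averaging over $b$ shows that the actual procedure, with
its uniform horizon, makes a mistake on the original data with probability $o(1)$.

\emph{Conclusion.} Remove the conditioning on $J$. By \eqref{eq:tail} we may assume
that $|T_j-\vartheta_j|\le4\sqrt L$ for all $j$. Then $S^-\subseteq\cJ$, and
$|\vartheta_j|>4\sqrt L$ on $S\setminus S^-$. Given the original data and list,
variables enter $J$ independently with probabilities $\pi_0\bar q_j$. If
$|S|\ge s/r$ then $\pi_0|S|\ge r^{16}$. So Bernstein's inequality gives, for all
such listed models at once, $n(S^-)\le2\pi_0|S|$ and
$v(S^-)/\pi_0=\sum_{j\in S^-}\bar q_jv_j+o(|S|)$. In the absence of a mistake,
\[
\widehat p(S)=\frac1{|S|}\sum_{j\in S^-}(1-\bar q_jv_j)+o(1).
\]
The exceptional indices of (C3) number $o(s/r)$ and can be disregarded. Every
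other $j\in S$ with $\mu_j=0$ lies in $S^-$ and has $v_j=o(1)$ by \eqref{eq:G}.
This proves the lower bound in \eqref{eq:main}. Every other $j\in S^-$ with
$|\mu_j|>\delta$ has $1-v_j=O(1/\log L)$. Finally, by Lemma~\ref{lem:cover},
$\sum_{j\in U\cap A_0\cap\cJ}(1-\bar q_j)$ has mean at most $3s/r^2$, so it is
$o(s/r)$ in probability. This proves the upper bound.
Corollary~\ref{cor:control} follows because \eqref{eq:main} holds simultaneously.
\qed

\subsection{Proof of Theorem \ref{thm:reg}}

We verify (C1)--(C3) conditionally, on an event of probability tending to one.
Set aside $m=\lfloor n/2\rfloor$ observations. On the others, compute the
$\ell_1$-penalized least squares or logistic estimator, with average loss and
penalty $\lambda=L^2/\sqrt n$. We use the following standard bound (Negahban et
al., 2012, Section 4). For these designs, if $\lambda$ is at least twice the
maximum norm of the gradient of the loss at $\beta$ and $\sqrt s\lambda\to0$, the
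$\ell_2$ error is $O(\sqrt s\lambda)$ with probability tending to one. The
gradient is $O_P(\sqrt{L/n})$ by Bernstein's inequality. Let $\widehat\beta$ keep
the $s$ largest entries of this estimator, which at most doubles the error. Then
$\beta-\widehat\beta$ is $2s$-sparse, with squared norm at most $CsL^4/n$.

From now on $i$ ranges over the $m$ reserved observations, and $\bar X$ is their
design matrix divided by $\sqrt m$. Put $\Delta_i=X_i^\T(\beta-\widehat\beta)$. By
independence,
\[
\|\Delta\|_2^2\le CsL^4,\qquad \|\Delta\|_\infty\le CL^3\sqrt{s/n}.
\]
In the manner of Javanmard and Montanari (2014), choose from $\bar X$ alone a
matrix $W\in\mathbb R^{m\times p}$ such that, for all $i,j$ and all $|A|\le3s$,
\[
|W_{ij}|\le\frac{L}{\sqrt m},\qquad m\sum_iW_{ij}^4\le C,\qquad \|W_A\|\le C,\qquad
\|W_A^\T\bar X_A-I\|\le L\sqrt{s/n}.
\]
Such a matrix exists with probability tending to one, because $\bar X\Sigma^{-1}$
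is one. For this matrix, the first two conditions follow from sub-Gaussian tails
and Hoeffding's inequality after truncation. The last two follow from Bernstein's
inequality and a union bound over nets of size $e^{O(sL)}$. Define
$T=\sqrt m\,\widehat\beta+W^\T\widetilde e$, with $\widetilde e$ as follows.

\emph{Linear model.} Let $\widetilde e_i=Y_i-X_i^\T\widehat\beta=e_i+\Delta_i$.
Condition on the pilot sample, the design and all $|\widetilde e_i|$. Take
$O_i=\mathrm{sign}(\widetilde e_i)$, and let $Q_i$ be uniform on $\{-1,1\}$. By
symmetry of $f$, the log odds of $O_i$ are
$\log f(|\widetilde e_i|-\Delta_i)-\log f(|\widetilde e_i|+\Delta_i)$. Their
absolute value is at most $C(1+|\widetilde e_i|)|\Delta_i|$. As
$\max_i|\widetilde e_i|\le CL$, condition (C1) holds with $\cE=sL^7$.

Let $\bar e_i$ be the conditional mean of $\widetilde e_i$. Then
$|\bar e_i|\le C(1+\widetilde e_i^{\,2})|\Delta_i|$. Given only the pilot sample
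and the design, the $\bar e_i$ are independent with means $\Delta_i$. For each
fixed $q$, the Marcinkiewicz--Zygmund inequality bounds the $L^q$ norm of every
coordinate of $W^\T(\bar e-\Delta)$ by $C_qL\|\Delta\|_2/\sqrt m$. Taking $q$
large shows that all coordinates are at most $1/(2L)$ in absolute value, with
probability tending to one.

\emph{Logistic model.} Condition on the pilot sample and the design. Take
$O_i=Y_i$, let $Q_i$ be Bernoulli with the fitted probability $\widehat p_i$, and
put $\widetilde e_i=(Y_i-\widehat p_i)/\{\widehat p_i(1-\widehat p_i)\}$. Then
$|\log(dQ_i/dP_i)|\le|\Delta_i|$, so (C1) holds with the same $\cE$. The
conditional mean is $\bar e_i=\Delta_i+O(\Delta_i^2)$. Any $s$ coordinates of
$W^\T(\bar e-\Delta)$ therefore have sum of squares at most
$C\|\Delta\|_\infty^2\|\Delta\|_2^2\le CL^{10}s^2/n$.

\emph{Both models.} We have $\psi_{ij}=W_{ij}\widetilde e_i$ and
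$\Gamma=W^\T\mathrm{diag}(\sigma_i^2)W$, where $\sigma_i^2=\widetilde e_i^{\,2}$ or
$\sigma_i^2=1/\{\widehat p_i(1-\widehat p_i)\}\le4e^{|X_i^\T\widehat\beta|}$. With
probability tending to one, $m^{-1}\sum_i\sigma_i^4\le C$, and both $\sigma_i^2$
and the possible values of $|\widetilde e_i|$ are at most $e^{C\sqrt L}$. Hence
$\Gamma_{jj}\le C$ by Cauchy--Schwarz, $\|\Gamma_{AA}\|\le p^{o(1)}$ for
$|A|\le s$, and $|\psi_{ij}|\le n^{-1/2}p^{o(1)}$. Finally,
\[
\vartheta-\sqrt m\,\beta=\sqrt m\,(W^\T\bar X-I)(\beta-\widehat\beta)
+W^\T(\bar e-\Delta).
\]
Any $s$ coordinates of the first term have sum of squares at most $CL^6s^2/n$. So
at most $CL^{12}s^2/n$ coordinates of $\vartheta-\sqrt m\beta$ exceed $1/L$ in
absolute value.

Divide $T$ by a sufficiently large constant $C$. Then (C1)--(C3) hold with
$\mu=\sqrt m\beta/C$ and $c_0=c_1/(3C_0)$. Under the conditioning, a selector
applied to the full data is a selector applied to $O$. Theorem~\ref{thm:main} now
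gives the result. \qed

\subsection{Proof of Theorem \ref{thm:lower}}

Here $Y_i\sim N(0,1)$ and $X_i\mid Y_i\sim N(\beta Y_i,I-\beta\beta^\T)$.
Replacing this covariance by $I$ changes the joint law by
$O(\sqrt n\|\beta\|_2^2)=o(1)$ in total variation. In the new model,
$Z=\sum_iY_iX_i/\|Y\|_2$ has law $N(\|Y\|_2\beta,I)$ given $Y$. The part of the
design orthogonal to $Y$ is independent of $Z$, and its law is free of $\beta$.
Replacing the mean by $\sqrt n\beta$ costs $O(\|\beta\|_2)=o(1)$. It therefore
suffices to treat the observation $Z\sim N(\sqrt n\beta,I_p)$.

Form $\lfloor s/k\rfloor$ disjoint blocks, each made of $k$ groups of
$g=\lfloor p/s\rfloor$ coordinates. A \emph{word} $x$ chooses one coordinate $x_i$
from each group of a block. Let $f_x$ be the density of the block when its mean is
$a$ on $x$ and zero elsewhere, and let $\bar f$ be the average over all words.
Then
\[
D_x:=\frac{f_x}{\bar f}=\prod_{i=1}^kg\varpi_i,\qquad
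\varpi_i=\frac{e^{aZ_{x_i}}}{\sum_{j\in\text{group }i}e^{aZ_j}} .
\]
Under $f_x$, the inequality between arithmetic and harmonic means gives
$E\varpi_i\le e^{2a^2}/(g-1)\le1/100$. The Gaussian Poincar\'e inequality gives
$\mathrm{Var}(\log D_x)\le2a^2k$. Also $D_x<1/8$ has probability at most $1/8$. By
Markov's and Chebyshev's inequalities and the pigeonhole principle, there is
$u\ge-\log8$ such that the event
\[
\mathcal A_x=\Big\{u\le\log D_x\le u+1,\quad k^{-1}\sum_i\varpi_i\le1/8\Big\}
\]
has probability at least $c/(a\sqrt k)$ under $f_x$.

(i) Give each block a codebook of $N_0=\lceil e^u\rceil$ independent uniform
words. Draw the true word of each block independently. With probability $1/2$ it
is uniform over all words, and otherwise it is a uniform entry of the codebook.
Call an entry $x$ \emph{critical} if $\mathcal A_x$ holds and the values $D_{x'}$
of the other entries sum to at most $2N_0$. For fixed $Z$, an independent uniform
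word has $ED_{x'}=1$. So each block has a critical entry with probability at least
$c/(4a\sqrt k)$. There are at least $a\sqrt k/2$ independent blocks, so some block
has a critical entry with probability bounded away from zero.

The selector returns the first critical entry $x$, if there is one. In its block,
the posterior weights are proportional to $1$ for the uniform component and to
$D_{x'}/N_0$ for the entries. They sum to less than $6$, and $D_x/N_0\ge1/9$. Thus
the false selection proportion is zero with posterior probability at least $1/54$.
With posterior probability at least $1/6$ the uniform component applies. Given
this, the expected true fraction of $x$ is at most $1/8$, so the false selection
proportion is at least $3/4$ with probability at least $1/2$. Every estimator
therefore errs by at least $3/8$ with posterior probability at least $1/54$.
Fixing a codebook for which the probability of a critical entry is at least its
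average completes the proof.

(ii) Take one block with $k=s$ and a uniform true word $x$. Compare the constant
selector that returns $x$ with the selector that returns a draw from the posterior
law of the word given $Z$. Averaged over $x$, the two give the same joint law for
the data and the selected model. The false selection proportion is zero for the
first and has mean at least $0.99$ for the second. The claim follows. \qed

\end{document}
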